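# Random Subnetwork Models for Neural Networks of Arbitrary Topology with Application to Sharp Rademacher Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the Rademacher complexity of feedforward networks of arbitrary topology, including ResNets and Transformers, with Lipschitz activations and spectrally bounded weights. The width-independent bound stated for this class by Shilton et al. (2025) is false, and we prove a replacement. Let every sum node keep one randomly chosen summand. We show that (1) the complexity is controlled by the parameters of the surviving subnetwork alone; and (2) for every additive ReLU topology of uniform width, under a mild condition on depth, the resulting path formula is optimal up to logarithms at all sample sizes. For ResNets and pre-normalization Transformers, the bound depends only on the gains and the size of one block, and not otherwise on depth.

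## 1 Introduction

Networks with far more parameters than training samples often generalize well. Rademacher complexity measures how much of this can be attributed to constraints on the weights. Consider a layerwise network of width $H$ and depth $D$ with 1-Lipschitz activations, and let the gain $\phi$ be the product of its spectral-norm bounds. On $N$ samples, Bartlett et al. (2017) obtain a bound of order $\phi HD^{3/2}/\sqrt N$ up to logarithms, and parameter counting (Li et al., 2018; see also Long & Sedghi, 2020) gives:

$$\mathcal R_N=\tilde{\mathcal O}\left(\phi H\sqrt{D/N}\right)$$

Shamir (2026) replaces the width by Frobenius norms, at rate $N^{-1/4}$. Covering arguments extend to ResNets and computation graphs (Hsu et al., 2021; Graf et al., 2022), but they pay for every trainable matrix. For $M$ residual blocks with branch gain $1/M$, both layerwise covering and parameter counting grow as $\sqrt M$. Depth-uniform bounds are known for particular residual models (E et al., 2019; Marion, 2023; Huang et al., 2026). Path-norm bounds cover general ReLU graphs (Neyshabur et al., 2015; Gonon et al., 2024), but the path norm can be of order $H^{D/2}$ when all spectral norms are one.

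Using a reproducing kernel Banach space model, Shilton et al. (2025, Theorem 4) state a bound for arbitrary topologies. For $m$ outputs, an $L$-Lipschitz readout $h$ and a recursively defined gain $\phi$, it reads:

$$\mathcal R_N(h\circ\mathcal F)\le \sqrt{2m}\,L\phi/\sqrt N$$

Their proof (Appendix F) applies $\mathbb E\epsilon_k\epsilon_l=\delta_{k,l}$ inside a supremum over the weights. This step is invalid, and the statement contradicts the width-dependent lower bound of Vardi et al. (2022).

This leaves two questions: (1) what bound does hold for arbitrary topologies; and (2) does it reflect the true effect of topology on complexity? Our contributions are:

1. **General Rademacher complexity bound (Theorem 1):** For networks with sums, concatenations, products, biases and vector-valued Lipschitz activations:
$$\mathcal R_N(h\circ\mathcal F)\le \frac{8L\phi}{\sqrt N}\,\mathbb E\sqrt{P(\mathcal G)\log(3K(\mathcal G))}$$
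where $\mathcal G$ is a random subnetwork with $P(\mathcal G)$ parameters in $K(\mathcal G)$ matrices. The saving over parameter counting can be arbitrarily large. The logarithm cannot be removed in general (Proposition 4).

2. **Sharp formula for every additive ReLU topology (Theorem 3):** Up to logarithmic factors, the worst-case complexity is:
$$\sum_{\text{paths }\mathsf p}\phi(\mathsf p)\min\left\{1,H\sqrt{D(\mathsf p)/N}\right\}$$
where $\phi(\mathsf p)$ and $D(\mathsf p)$ are the gain and depth of the path.

The upper bound builds on the exponential-moment peeling of Golowich et al. (2018). Its Gaussian form, and the probability measure on paths, appear for scalar neurons in Barron & Klusowski (2019). The view of a ResNet as an ensemble of short paths is due to Veit et al. (2016).

### 1.1 Mathematical Notations

**Vectors and matrices:** $\|\cdot\|$ is the Euclidean or spectral norm, and $e_i$ is a standard basis vector. Both $|u|$ and $[u]_+=\max\{u,0\}$ act elementwise. $\mathbb Z_q=\{1,\dots,q\}$, and logarithms are natural.

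**Complexity:** For $x_1,\dots,x_N$ drawn independently from $\nu$, and independent uniform signs $\epsilon_s$:
$$\mathcal R_N(h\circ\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{s=1}^N\epsilon_sh(f(x_s))$$

**Indexing conventions:** Nodes are numbered in topological order. Node $j$ has parents $\mathbb A^{[j]}$, and $E$ is the output node.

## 2 Setting and Assumptions

A network is a finite directed acyclic graph. Node $j$ computes a finite-dimensional vector $x^{[j]}$ and has a gain $\phi^{[j]}>0$. There are four types of node:

| Type | Value $x^{[j]}$ | Gain $\phi^{[j]}$ |
|---|---|---|
| Source | a fixed function of the input $x$ | a bound on its norm |
| Weight, with parent $i$ | $W^{[j]}x^{[i]}$ | $\omega^{[j]}\phi^{[i]}$ |
| Sum | $\sum_{i\in\mathbb A^{[j]}}x^{[i]}$ | $\sum_i\phi^{[i]}$ |
| Gate | $\tau^{[j]}\big((x^{[i]})_{i\in\mathbb A^{[j]}}\big)$ | $\big(\sum_i(L^{[i:j]}\phi^{[i]})^2\big)^{1/2}$ |

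We assume that:

1. **Bounded inputs:** $x\in\mathbb R^n$ and $\|x\|\le1$.

2. **Bounded weights:** Each $W^{[j]}$ ranges, independently of the others, over the matrices of norm at most $\omega^{[j]}$ in a linear space $\mathcal V^{[j]}$.

3. **Lipschitz gates:** Each $\tau^{[j]}$ is fixed, $\tau^{[j]}(0)=0$, and there are constants $L^{[i:j]}>0$ such that:
$$\|\tau^{[j]}(u)-\tau^{[j]}(u')\|^2\le\sum_{i\in\mathbb A^{[j]}}(L^{[i:j]})^2\|u_i-u_i'\|^2$$
whenever $\|u_i\|,\|u'_i\|\le r^{[i]}$. Here $r^{[i]}$ is any uniform bound on $\|x^{[i]}\|$.

By induction $\|x^{[j]}\|\le\phi^{[j]}$, so $r^{[i]}=\phi^{[i]}$ is one such bound. We write $\phi=\phi^{[E]}$, $\Theta$ for the collection of weights, and $\mathcal F$ for the class of maps $x\mapsto x^{[E]}$.

A weight node has parameter count $P^{[j]}=\dim\mathcal V^{[j]}$. If its parent is a source and its matrices have $H$ rows, we use instead $P^{[j]}=\min\{\dim\mathcal V^{[j]},H^2\}$. The input dimension therefore need not enter the bounds.

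### 2.1 Characterization of Neural Activations and Node Operations

This setting contains every network of Shilton et al. (2025) that has Lipschitz activations:

- An activation or a frozen matrix is a gate with one parent. If $\tau(0)\ne0$, we use the gate $\tau-\tau(0)$ and add $\tau(0)$ from a constant source.
- A bias is a weight node applied to the constant $1$.
- A concatenation is a gate with $L^{[i:j]}=1$.
- A Kronecker product, or a multilinear inner product of two or more factors, satisfies $\|\tau(u)-\tau(u')\|\le\sum_ia_i\|u_i-u_i'\|$ with $a_i=\prod_{i'\ne i}r^{[i']}$. By Cauchy–Schwarz it is a gate with $\phi^{[j]}=\sum_ia_i\phi^{[i]}$ and $(L^{[i:j]})^2=\phi^{[j]}a_i/\phi^{[i]}$.

A convolution, or a matrix shared across tokens, is a single weight node. Softmax is Lipschitz, as is LayerNorm with the usual positive constant in its denominator.

There are two differences from that paper. First, our gains add linearly at sums, as the example $x+x$ requires, and follow the product rule at products. Second, we exclude activations that are merely bounded. Some such exclusion is necessary. Exact normalization of a scalar gives the width-one class $\mathrm{sgn}(w^{\mathrm T}x)$, which shatters $n$ orthonormal inputs and so can have $\mathcal R_N\ge1/2$ whenever $n\ge N$ (Lemma 7).

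## 3 Neural Networks and Their Random Subnetworks

**Definition 1.** Let each sum node $j$ independently keep one incoming edge, choosing parent $i$ with probability $\phi^{[i]}/\phi^{[j]}$. All other nodes keep all their incoming edges. The *random subnetwork* $\mathcal G$ consists of the nodes that still have a directed path to the output. Let $K(\mathcal G)$ be its number of weight nodes and $P(\mathcal G)$ the sum of their parameter counts.

The sampling rule resembles the live-edge model of Kempe et al. (2003). It is used only in the analysis, and the functions in $\mathcal F$ are unchanged. A node reached along several routes is counted once, so $P(\mathcal G)$ never exceeds the total parameter count.

Call a network *additive* if every gate has one parent and assumption 3 holds with $r^{[i]}=\phi^{[i]}$. For a path $\mathsf p$ from a source to the output, let $\phi(\mathsf p)$ be the gain of the source times all the constants $\omega$ and $L$ along $\mathsf p$. In an additive network $\mathcal G$ is a single path, and the probabilities telescope:
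$$\Pr[\mathcal G=\mathsf p]=\phi(\mathsf p)/\phi\tag{1}$$

## 4 Rademacher Complexity Bounds

Our main result is as follows, where $P\log(3K)$ is read as zero if $K=0$.

**Theorem 1.** *Let $\mathcal F$ satisfy assumptions 1–3 and let $h$ be $L$-Lipschitz. For every $\nu$ and $N$:*
$$\mathcal R_N(h\circ\mathcal F)\le\frac{8L\phi}{\sqrt N}\,\mathbb E\sqrt{P(\mathcal G)\log(3K(\mathcal G))}\le 8L\phi\sqrt{\frac{\bar P\log(3+3\bar K)}{N}}\tag{2}$$
*where $\bar P=\mathbb EP(\mathcal G)$ and $\bar K=\mathbb EK(\mathcal G)$.*

The proof is in Appendix B. In outline, we attach Gaussian noise to the output and move its variance backwards through the graph, tracking an exponential moment. A gate divides the variance among its parents. A sum node passes all of it to one random parent, at no cost. Only the weight nodes that receive variance need to be discretized.

For additive networks, each path can moreover be capped at its own gain (Appendix C):

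**Corollary 2.** *If the network in Theorem 1 is additive, then:*
$$\mathcal R_N(h\circ\mathcal F)\le L\sum_{\mathsf p}\phi(\mathsf p)\min\left\{1,\;8\sqrt{P(\mathsf p)\log(3K(\mathsf p))/N}\right\}$$

To show that this is sharp for each topology separately, we pass to the edge notation of Shilton et al. (2025). A *ReLU topology of width $H$* is a directed acyclic graph with input $x^{[0]}=x\in\mathbb R^n$, $n\ge H$, and:
$$x^{[j]}=\sum_{i\in\mathbb A^{[j]}}W^{[i:j]}\tau^{[i:j]}(x^{[i]})\in\mathbb R^H,\qquad\|W^{[i:j]}\|\le\omega^{[i:j]}\tag{3}$$
Every node lies on an input–output path. Each $\tau^{[i:j]}$ is the ReLU or the identity, and is the identity if $i=0$.

For an input–output path $\mathsf p$, the gain $\phi(\mathsf p)$ is the product of its bounds $\omega^{[i:j]}>0$. Its depth $D(\mathsf p)$ is one plus its number of ReLU edges. Put $D=\max_{\mathsf p}D(\mathsf p)$ and:
$$\mathcal S_N=\sum_{\mathsf p}\phi(\mathsf p)\min\left\{1,H\sqrt{D(\mathsf p)/N}\right\}$$

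**Theorem 3.** *There is an absolute constant $c>0$ such that, for every ReLU topology with $H\ge1200\log(2HD)$ and every $N$:*
$$\frac{c\,\mathcal S_N}{\log^{3/2}(2HD)}\;\le\;\sup_{\nu,h}\mathcal R_N(h\circ\mathcal F)\;\le\;8\sqrt{\log(3D)}\;\mathcal S_N\tag{4}$$
*where $h$ ranges over 1-Lipschitz functions. More precisely, there is a 1-Lipschitz $h$, depending only on $H$, with the following property. For every ReLU topology of width $H$ and every integer $T\ge1$ with $H\ge1200\log(2HT)$, some $\nu$ satisfies, for all $N$:*
$$\mathcal R_N(h\circ\mathcal F)\ge\frac{c}{\sqrt{\log(2HT)}}\min\left\{1,H\sqrt{T/N}\right\}\sum_{\mathsf p:D(\mathsf p)\ge T}\phi(\mathsf p)\tag{5}$$

The lower bound is proved in Appendix D. The difficulty is that paths share weights and are added together before later nonlinearities. We choose weights such that, for each input, all node states lie on one line segment on which every edge acts affinely. The output is then exactly an average over paths, and every path contributes with the correct sign.

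Finally, the logarithm in Theorem 1 is needed (Appendix E):

**Proposition 4.** *For all large $K$ there is a chain of $K$ weight nodes with $\phi=1$ and $P=4K$, together with a 1-Lipschitz $h$ and a distribution $\nu$, such that $\mathcal R_N(h\circ\mathcal F)\ge c\min\{1,\sqrt{P\log(3K)/N}\}$ for all $N$. Here $c>0$ is absolute.*

### 4.1 Standard Topologies

**ResNets and Transformers.** Consider an embedding $u_0$, followed by blocks $u_l=u_{l-1}+F_l(u_{l-1})$ for $l\in\mathbb Z_M$, followed by a head. A branch $F_l$ may be any subnetwork, such as LayerNorm followed by multi-head attention. Let $\phi_l$ be the gain of $u_l$. The $l$th sum keeps its branch with probability $1-\phi_{l-1}/\phi_l\le\log(\phi_l/\phi_{l-1})$. The expected number of branches kept is therefore:
$$\Lambda=\sum_{l=1}^M\left(1-\frac{\phi_{l-1}}{\phi_l}\right)\le\log\frac{\phi_M}{\phi_0}$$

**Corollary 5.** *If the embedding, the head and each branch have at most $p$ parameters in at most $k$ weight nodes, then for every $M$:*
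$$\mathcal R_N(h\circ\mathcal F)\le8L\phi\sqrt{\frac{p(2+\Lambda)\log(5k(2+\Lambda))}{N}}$$

This is (2) with $\bar P\le p(2+\Lambda)$ and $\bar K\le k(2+\Lambda)$. Depth and sequence length enter only through the gains, and no regularity of the weights across blocks is assumed.

For width-$H$ ReLU branches $V_l[U_lu]_+$, with a linear embedding and no head, the bound is nearly attained. Here $D(\mathcal G)-1$ is a sum of independent Bernoulli variables with mean $\Lambda$. Take $T=1$ if $\Lambda<8$, and $T=\lfloor\Lambda/2\rfloor$ otherwise. Chebyshev's inequality gives $\Pr[D(\mathcal G)\ge T]\ge1/2$. Our construction permits frozen identity skips, so (5) applies under its condition on $T$. The worst-case complexity is thus $\phi\min\{1,H\sqrt{(1+\Lambda)/N}\}$, up to logarithms of $H$ and $\Lambda$, uniformly in $M$.

**Dense networks.** Let node $j\in\mathbb Z_M$ in (3) read all earlier nodes, with $\omega^{[i:j]}=1/j$. There are order $M^2H^2$ parameters. However, $\phi=1$ and the expected path length is $\sum_{j\le M}1/j$, so $\mathcal R_N=\mathcal O(LH\sqrt{\log M\log\log M/N})$.

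**Networks near initialization.** Take a layerwise network of width $H$, with 1-Lipschitz activations vanishing at zero. Let its weights be $W_l^0+\Delta_l$, where $W_l^0$ is fixed, $\|W_l^0\|\le1$ and $\|\Delta_l\|\le\beta_l$. Each layer is the sum of a gate and a weight node. With $\beta=\sum_l\beta_l$ we have $\phi\le e^\beta$ and $\bar K\le\beta$, so at every depth:
$$\mathcal R_N\le8Le^\beta H\sqrt{\beta\log(3+3\beta)/N}$$

## 5 Conclusions

We have bounded the Rademacher complexity of a spectrally constrained network of arbitrary topology by its gain and the size of a random subnetwork. For additive ReLU topologies, this determines the worst-case complexity up to logarithms. It also shows how much dependence on width and topology any valid form of Theorem 4 of Shilton et al. (2025) must have. The matching lower bound is for unbiased networks of uniform width with a nonlinear Lipschitz readout. We do not claim sharpness for linear readouts, or for each topology containing concatenations or products.

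## A Properties of Gaussian and Rademacher Averages

Throughout, $g$ denotes a standard Gaussian vector of the appropriate dimension. We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018):

- If $F$ is 1-Lipschitz, then $\log\mathbb Ee^{\lambda F(g)}\le\lambda\mathbb EF(g)+\lambda^2/2$.
- Hoeffding's inequality: $\Pr[\sum_i\epsilon_iu_i\ge t]\le e^{-t^2/(2\|u\|^2)}$ for $t>0$.
- The unit ball of a $p$-dimensional normed space contains an $\eta$-net of size at most $(1+2/\eta)^p$.
- The sphere in $\mathbb R^q$ has a $1/4$-net of size at most $9^q$. Every $q\times q$ matrix satisfies $\|A\|\le2\max u^{\mathrm T}Av$ over pairs $u,v$ in this net.

The next lemma is a known form of Gaussian comparison (Vitale, 2000; Barron & Klusowski, 2019). We include its proof.

**Lemma 6.** *Let $(u_\theta)$ and $(v_\theta)$ be bounded families of vectors with $\|u_\theta\|\le\|v_\theta\|$ and $\|u_\theta-u_{\theta'}\|\le\|v_\theta-v_{\theta'}\|$ for all $\theta,\theta'$. Then $\mathbb E\exp\sup_\theta\langle g,u_\theta\rangle\le\mathbb E\exp\sup_\theta\langle g,v_\theta\rangle$.*

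*Proof.* By separability and monotone convergence, we may take the index set finite. For $\beta\ge1$ let $F(\xi)=(\sum_ie^{\beta\xi_i})^{1/\beta}$ and $w_i=e^{\beta\xi_i}/\sum_le^{\beta\xi_l}$. With $\Delta_{il}=\langle v_i,v_l\rangle-\langle u_i,u_l\rangle$:
$$\sum_{i,l}\Delta_{il}\,\partial_i\partial_lF=F\Big[\sum_iw_i\Delta_{ii}+\frac{\beta-1}2\sum_{i,l}w_iw_l(\Delta_{ii}+\Delta_{ll}-2\Delta_{il})\Big]\ge0$$
Let $X$ and $Y$ be independent copies of the processes defined by $u$ and $v$. By Gaussian integration by parts, the derivative in $t$ of $\mathbb EF(\sqrt{1-t}X+\sqrt tY)$ is half the expectation of this expression. Hence $\mathbb EF(X)\le\mathbb EF(Y)$. Now let $\beta\to\infty$. ∎

**Lemma 7.** *Let $\xi_1,\dots,\xi_S$ be distinct inputs, and let $\gamma_1,\dots,\gamma_S\ge0$ have mean $\bar\gamma$. Suppose that for each $y\in\{\pm1\}^S$, some function $f$ in a real-valued class satisfies $y_sf(\xi_s)\ge\gamma_s$ for all $s$. Then, for $\nu$ uniform on these inputs, $\mathcal R_N\ge\frac{\bar\gamma}2\min\{1,\sqrt{S/N}\}$.*

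*Proof.* Let $Y_s=\sum_i\epsilon_i\mathbf 1\{x_i=\xi_s\}$ and $\kappa=N/S$. Then $\mathbb EY_s^2=\kappa$ and $\mathbb EY_s^4\le\kappa+3\kappa^2$. Hölder's inequality gives $\mathbb E|Y_s|\ge\kappa/\sqrt{1+3\kappa}$. Choosing $y_s$ to be the sign of $Y_s$ yields $\mathcal R_N\ge N^{-1}\sum_s\gamma_s\mathbb E|Y_s|\ge\bar\gamma/\sqrt{1+3\kappa}$. ∎

## B Proof of Theorem 1 - General Upper Bound

Fix the sample, and assume $L>0$. Subtracting $h(0)$ does not change the Rademacher average, so we append $h-h(0)$ as a final gate. In this appendix $E$ denotes that gate, whose gain is $L\phi$.

Let $z_\Theta^{[j]}$ be the concatenation, over the $N$ samples, of $x^{[j]}/(\phi^{[j]}\sqrt N)$. Its norm is at most one. For a vector $c\ge0$ of node *masses*, $\lambda>0$ and independent Gaussians $g^{[j]}$, define:
$$\Psi(c,\lambda)=\frac1\lambda\log\mathbb E\exp\Big(\lambda\sup_\Theta\sum_j\sqrt{c_j}\,\langle g^{[j]},z^{[j]}_\Theta\rangle\Big)$$
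By Jensen's inequality, $\Psi$ is nondecreasing in $\lambda$ and is at least the expected supremum. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. The empirical complexity is therefore at most:
$$\sqrt{\pi/2}\;L\phi\,\Psi(e_E,\lambda)/\sqrt N\tag{6}$$

### B.1 Removing One Node

Let $j$ be the largest index with $c_j>0$, and put $c^-=c-c_je_j$.

**Gate case:** The numbers $\pi_i=(L^{[i:j]}\phi^{[i]}/\phi^{[j]})^2$ sum to one. Assumption 3 gives:
$$\|z_\Theta^{[j]}-z_{\Theta'}^{[j]}\|^2\le\sum_i\pi_i\|z_\Theta^{[i]}-z_{\Theta'}^{[i]}\|^2,\qquad\|z_\Theta^{[j]}\|^2\le\sum_i\pi_i\|z_\Theta^{[i]}\|^2$$
Applying Lemma 6 to the concatenated vectors $(\lambda\sqrt{c_l}\,z_\Theta^{[l]})_l$, we obtain:
$$\Psi(c,\lambda)\le\Psi\Big(c^-+c_j\sum_i\pi_ie_i,\ \lambda\Big)\tag{7}$$

**Sum case:** Here $z^{[j]}=\sum_i\pi_iz^{[i]}$ with $\pi_i=\phi^{[i]}/\phi^{[j]}$. The supremum defining $\Psi$ is at most the $\pi$-average of the suprema in which $z^{[j]}$ is replaced by $z^{[i]}$. Moreover, $\sqrt{c_i}g^{[i]}+\sqrt{c_j}g^{[j]}$ has the law of $\sqrt{c_i+c_j}\,g^{[i]}$. Hölder's inequality gives:
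$$\Psi(c,\lambda)\le\sum_i\pi_i\Psi(c^-+c_je_i,\lambda)\tag{8}$$

**Source case:** The $j$th term does not depend on $\Theta$ and is independent of the other terms, so:
$$\Psi(c,\lambda)\le\tfrac12\lambda c_j+\Psi(c^-,\lambda)\tag{9}$$

**Weight case:** Let $i$ be the parent. As $j$ is the largest index with positive mass, only the $j$th term depends on $W^{[j]}$. For an integer $k\ge1$ set $a=2P^{[j]}\log(3k)$ and $\eta_k=(k+1)^{-2}$.

Suppose first that $P^{[j]}=\dim\mathcal V^{[j]}$. The unit ball $\mathcal B$ of $\mathcal V^{[j]}$ contains an $\eta_k$-net $\mathcal N$ with $|\mathcal N|\le(1+2(k+1)^2)^{P^{[j]}}\le e^a$. Every linear functional $\ell$ satisfies $\sup_{\mathcal B}\ell\le\max_{\mathcal N}\ell+\eta_k\sup_{\mathcal B}\ell$. With $W$ acting on each sample, this gives:
$$\sup_{W\in\mathcal B}\langle g^{[j]},Wz_\Theta^{[i]}\rangle\le(1-\eta_k)^{-1}\max_{W\in\mathcal N}\langle g^{[j]},Wz_\Theta^{[i]}\rangle$$
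Bound the exponential of the maximum by a sum over $\mathcal N$. In each summand $W$ is a fixed contraction, which Lemma 6 removes. Hence:
$$\Psi(c,\lambda)\le a/\lambda+\Psi\big(c^-+(1-\eta_k)^{-2}c_je_i,\ \lambda\big)\tag{10}$$

Otherwise $i$ is a source, the matrices have $H$ rows, and $P^{[j]}=H^2$. The supremum splits into the supremum for $c^-$ plus the independent term $\sqrt{c_j}F(g^{[j]})$. Writing $g_s,z_s$ for the parts belonging to sample $s$:
$$F(g)=\sup_{W\in\mathcal B}\sum_s\langle g_s,Wz_s^{[i]}\rangle\le\sqrt H\,\Big\|\sum_sg_sz_s^{[i]\mathrm T}\Big\|_F$$
Thus $\mathbb EF\le H$. Also $F$ is 1-Lipschitz, so this term contributes at most $H\sqrt{c_j}+\lambda c_j/2$. Since $H\sqrt{c_j}\le2H^2/\lambda+\lambda c_j/8$ and $2H^2\le a$:
$$\Psi(c,\lambda)\le a/\lambda+\tfrac58\lambda c_j+\Psi(c^-,\lambda)\tag{11}$$

### B.2 Exploring the Network

Start from $c=e_E$ and $\lambda=\sqrt{A_0}$, where $A_0>0$ is arbitrary. Repeatedly remove the largest node with positive mass. At a sum node, choose the parent with the probabilities in (8).

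On meeting the $k$th weight node $j$, set $a_k=2P^{[j]}\log(3k)$ and $A_k=A_{k-1}+a_k$. Increase $\lambda$ to $\sqrt{A_k}$, which cannot decrease $\Psi$, and then apply (10) or (11). This tuning is borrowed from adaptive learning rates (Auer et al., 2002).

Mass moves only to smaller indices. Each node is therefore removed at most once, and the process ends at $c=0$, where $\Psi=0$. The weight nodes visited are exactly those of $\mathcal G$.

Call the additive terms in (9)–(11) *charges*. At every step, $\Psi$ is at most the conditional expectation of the charge plus the next value of $\Psi$. Hence $\Psi(e_E,\sqrt{A_0})$ is at most the expected total charge.

Let $K=K(\mathcal G)$. The charges of the form $a/\lambda$ total:
$$\sum_{k\le K}\frac{a_k}{\sqrt{A_k}}\le2\sum_{k\le K}\big(\sqrt{A_k}-\sqrt{A_{k-1}}\big)\le2\sqrt{A_K}$$
Steps (7) and (8) conserve mass, and (10) multiplies it by at most $(1-\eta_k)^{-2}$. As $\prod_{k\ge1}(1-\eta_k)=1/2$, the total mass discarded in (9) and (11) is at most $4$. Since $\lambda\le\sqrt{A_K}$ throughout, the remaining charges total at most $\frac52\sqrt{A_K}$. Therefore:
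$$\Psi(e_E,\sqrt{A_0})\le\tfrac92\,\mathbb E\sqrt{A_0+2P(\mathcal G)\log(3K(\mathcal G))}$$
Substitute this in (6), let $A_0\to0$, and use $\frac92\sqrt\pi<8$. This proves the first inequality in (2) for every sample. The second follows from Cauchy–Schwarz and $\mathbb E\log(3+3K)\le\log(3+3\bar K)$. ∎

## C Proof of Corollary 2 and Theorem 3 - Path Bounds

**Corollary 2.** Unroll the network into a tree rooted at the output, giving each copy of a weight node its own matrix. This enlarges the class and preserves the paths and their gains.

The quantity $P\log(3K)$, accumulated from the root, is nondecreasing along each branch. At the first weight node where it exceeds $N/64$, replace the node's value by zero. This removes exactly the paths with $64P(\mathsf p)\log(3K(\mathsf p))>N$.

Induct from the leaves. The value of each remaining node stays in the ball of radius $\phi^{[j]}$, and it changes by at most the total gain of the removed paths up to that node. The Rademacher average thus changes by at most $L\sum_{\text{removed}}\phi(\mathsf p)$.

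Nodes with no remaining path from a source compute zero and may be deleted. Theorem 1 and (1), applied to the remaining tree, give the other terms of the bound. ∎

**Upper bound in (4).** Define a *segment* to be a directed path whose first edge is a ReLU edge or leaves the input, and whose other edges are identity edges. Expand the identity edges in (3). Then $x^{[j]}$ is a sum, over the segments ending at $j$, of a matrix applied to $x$ or to some $[x^{[i]}]_+$. The norm of this matrix is at most the product of the bounds $\omega$ on the segment.

Give each segment an independent matrix with that norm bound. This enlarges the class to an additive network with $P^{[j]}\le H^2$ at every weight node. Each path $\mathsf p$ splits uniquely into $D(\mathsf p)$ segments. It therefore keeps its gain, and has $K(\mathsf p)=D(\mathsf p)$ and $P(\mathsf p)\le H^2D(\mathsf p)$. Corollary 2 gives the claim. ∎

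## D Proof of Theorem 3 - Lower Bounds

Fix $T$ with $H\ge1200\log(2HT)$. Let $q$ be the largest power of two with $9q\le H$, and set $B=4\sqrt{\log(Tq)}$. Then $q>H/18$, $q\ge16$ and $6\le B\le\sqrt q/2$.

A *state* is a vector in $\mathbb R^{4q}$. It consists of a key, a value and a selector, each in $\mathbb R^q$, followed by a scalar threshold and $q-1$ zeros. We append a constant coordinate and write $\hat z=(z,3B)$. Let $\iota:\mathbb R^{4q+1}\to\mathbb R^H$ be the coordinate embedding.

### D.1 The Readout

By Hoeffding's inequality, a Hamming ball of radius $q/8$ occupies at most a fraction $e^{-q/16}$ of $\{0,1\}^{q/2}$. Greedy selection therefore gives $2^{q/16}$ words at pairwise distance at least $q/8$. Append to each word its complement and take supports. This gives sets $S_y\subset\mathbb Z_q$, indexed by $y\in\{\pm1\}^{q/16}$, with:
$$|S_y|=q/2,\qquad|S_y\setminus S_{y'}|\ge q/8\quad(y\ne y')$$

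For $b\in\mathbb Z_{q/16}$, let $Z_{y,b}\subset\mathbb R^H$ be the subspace in which the value is supported in $S_y$ and the selector in $\{b\}$. Let $Z_\pm$ be the union of the $Z_{y,b}$ with $y_b=\pm1$. Define:
$$h=\tfrac12\big(\mathrm{dist}(\cdot,Z_-)-\mathrm{dist}(\cdot,Z_+)\big)$$
This function is 1-Lipschitz and positively homogeneous, and it depends only on $H$.

Suppose that $z$ has selector $e_b$, and that its value has entries $\pm t\sqrt{2/q}$ on $S_y$ and zero elsewhere, with $t\in[0,1]$. Then $\iota\hat z\in Z_{y,b}$. Consider any $Z_{y',b'}$ with $y'_{b'}=-y_b$. If $b'\ne b$, the distance to it is at least $1$. If $b'=b$, then $y'\ne y$ and the distance is at least $t/2$. Hence:
$$y_b\,h(\iota\hat z)\ge t/4\tag{12}$$

### D.2 Keys and Values

An *address* is a pair $a\in\mathbb Z_T\times\mathbb Z_q$, and its *colour* is its first entry. Random signs are used to keep spectral norms small, as in Vardi et al. (2022).

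**Lemma 8.** *Prescribe a subset of $\mathbb Z_q$ of size $q/2$ for each address. There are unit vectors $u_a$ with these supports and nonzero entries $\pm\sqrt{2/q}$ such that $|\langle u_a,u_{a'}\rangle|\le B/\sqrt q$ for $a\ne a'$, and such that the $q$ vectors of each colour form a matrix of norm at most $12$.*

*Proof.* Choose all signs independently. Each pair violates the first requirement with probability at most $2e^{-B^2/4}=2(Tq)^{-4}$. For the matrix $A$ of one colour and unit vectors $u,v$, Hoeffding's inequality gives $\Pr[u^{\mathrm T}Av>6]\le e^{-9q}$. By the net bound, the total failure probability is at most $(Tq)^{-2}+T\,81^qe^{-9q}$. This is less than one, as $\log T\le q/64$. ∎

Apply Lemma 8 once, with arbitrary supports, to fix keys $k_a$. Now let $y_{a,b}\in\{\pm1\}$ be arbitrary labels, and put $y_a=(y_{a,b})_b$. Apply the lemma again, with supports $S_{y_a}$, to obtain values $v_a$. Define:
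$$z_{a,b}(t)=\big((1-t)k_a,\ tv_a,\ e_b,\ B+t/\sqrt q,\ 0\big),\qquad w_a=\big(k_a,\ -v_a,\ 0,\ -1/\sqrt q,\ 0\big)$$
Thus $z_{a,b}(t)=z_{a,b}(0)-tw_a$, and $z_{a,b}(0)$ does not depend on the labels.

Put $\mu=2+1/q$ and $t_*=(1-B/\sqrt q)/\mu\in[1/6,1/2]$. For $t\in[0,t_*]$:
$$\langle w_{a'},z_{a,b}(t)\rangle=(1-t)\langle k_{a'},k_a\rangle-t\langle v_{a'},v_a\rangle-\frac B{\sqrt q}-\frac tq$$
This is nonpositive if $a'\ne a$, and equals $\mu(t_*-t)$ if $a'=a$.

Let $A_r$ have rows $w_a^{\mathrm T}/17$, one for each address of colour $r$. Then $\|A_r\|^2\le(144+144+1)/289=1$. With $\gamma=\mu/289$ and $z=z_{a,b}(t)$:
$$z-A_r^{\mathrm T}[A_rz]_+=z_{a,b}(t'),\qquad t'=\begin{cases}t+\gamma(t_*-t)&\text{if }a\text{ has colour }r\\t&\text{otherwise}\end{cases}\tag{13}$$
In both cases $t'\in[0,t_*]$.

### D.3 Realizing the Update with One ReLU Layer

**Lemma 9.** *For each colour $r$ there is a linear isometry $U_r:\mathbb R^{4q+1}\to\mathbb R^H$ such that $U_r^{\mathrm T}[U_r\hat z_{a,b}(t)]_+=\hat z_{a,b}(t')$ for all $a$, $b$ and $t\in[0,t_*]$, with $t'$ as in (13).*

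*Proof.* Let $z_0$ have threshold $B$ and all other entries zero, so that $\|z_{a,b}(t)-z_0\|\le2$. Let $O$ be an orthogonal Hadamard matrix of order $4q$. For independent signs $\epsilon$, put $Q=O\,\mathrm{diag}(\epsilon)(I-A_r^{\mathrm T}A_r)^{1/2}$.

Each coordinate of $Q(z_{a,b}(t)-z_0)$ exceeds $B/\sqrt q$ in magnitude with probability at most $2(Tq)^{-8}$. Over all $a$, $b$ and $t\in\{0,t_*\}$ there are $Tq^3/2$ such coordinates. We can therefore fix signs for which none exceeds this level. By convexity the same holds for all $t\in[0,t_*]$.

The vector $|Qz_0|+(B/\sqrt q)\mathbf 1$ has norm at most $3B$. Let $u$ be its normalization, so that $|Qz_{a,b}(t)|\le3Bu$ elementwise. Define the following map into $\mathbb R^{9q}$, padded with zeros:
$$U_r(z,s)=\Big(-A_rz,\ \frac{su+Qz}{\sqrt2},\ \frac{su-Qz}{\sqrt2}\Big)$$
It is an isometry because $A_r^{\mathrm T}A_r+Q^{\mathrm T}Q=I$. At $\hat z=\hat z_{a,b}(t)$ its last two blocks are nonnegative, so $[U_r\hat z]_+=U_r\hat z+([A_rz]_+,0,0)$. Now apply $U_r^{\mathrm T}$ and (13). ∎

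### D.4 Assembling the Network

We define inputs $x_{a,b}$, a matrix $J$ with $\|J\|\le1$, and a number $t_0$, such that $Jx_{a,b}=\hat z_{a,b}(t_0)/(6B)$. Inputs are padded with zeros.

**Case $T\ge2$:** Take $t_0=0$ and $x_{a,b}=\hat z_{a,b}(0)/(6B)$, and let $J$ be the coordinate projection.

**Case $T=1$:** Take $t_0=t_*$ and $x_{a,b}=(e_a,e_b,1)/\sqrt3$. Let $J$ be $\sqrt3/(6B)$ times the block-diagonal map:
$$e_a\mapsto((1-t_*)k_a,t_*v_a),\qquad e_b\mapsto e_b,\qquad1\mapsto(B+t_*/\sqrt q,\ 0,\ 3B)$$
Its blocks have norms at most $12$, $1$ and $3.2B$, so $\|J\|\le1$.

In both cases the $Tq^2/16$ inputs are distinct, lie in the unit ball and do not depend on the labels.

Assign a colour $r(j)$, independent of the labels, to each node with an outgoing ReLU edge, and set $V_j=U_{r(j)}$. Set $V_j=\iota$ at all other non-input nodes, including the output, and set $V_0=J^{\mathrm T}$. Choose:
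$$W^{[i:j]}=\omega^{[i:j]}V_jV_i^{\mathrm T}$$
These weights satisfy (3).

Let $\phi^{[0]}=1$, $\phi^{[j]}=\sum_i\omega^{[i:j]}\phi^{[i]}$ and $\pi^{[i:j]}=\omega^{[i:j]}\phi^{[i]}/\phi^{[j]}$. We claim that on input $x_{a,b}$, for every $j\ge1$:
$$x^{[j]}=\frac{\phi^{[j]}}{6B}V_j\hat z_{a,b}(t_j),\qquad t_*-t_j=\sum_{i\in\mathbb A^{[j]}}\pi^{[i:j]}\theta^{[i:j]}(t_*-t_i)\tag{14}$$
Here $\theta^{[i:j]}=1-\gamma$ if the edge is a ReLU edge and $r(i)$ is the colour of $a$, and $\theta^{[i:j]}=1$ otherwise.

The claim follows by induction. An input edge delivers the state with parameter $t_0$. Any other identity edge preserves the parameter, since $V_i^{\mathrm T}V_i=I$. A ReLU edge updates it by Lemma 9 and positive homogeneity. Finally, $\hat z_{a,b}(t)$ is affine in $t$, so summing over edges averages the parameters and keeps them in $[0,t_*]$.

If $V_i=V_j=\iota$, the weight may be replaced by $\omega^{[i:j]}I$ without changing (14). This covers the frozen skips of section 4.1.

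By (12) and (14):
$$y_{a,b}\,h(f(x_{a,b}))\ge\frac{\phi\,t_E}{24B}$$
where $t_E$ depends on the colour of $a$ but not on the labels. If $T=1$, then $t_E=t_*$. If $T\ge2$, draw a path $\mathsf p$ with probability $\phi(\mathsf p)/\phi$, and let $n_r(\mathsf p)$ count its ReLU edges whose tail has colour $r$. For an address of colour $r$, unrolling (14) gives:
$$t_E=t_*\big(1-\mathbb E(1-\gamma)^{n_r(\mathsf p)}\big)\ge t_*\gamma\Pr[n_r(\mathsf p)\ge1]$$

Now colour the nodes independently and uniformly. A path with $D(\mathsf p)\ge T$ has at least $T-1$ ReLU edges, with distinct tails. It meets a given colour with probability at least $1-(1-1/T)^{T-1}\ge1/2$. Hence, for some colouring, the average of $t_E$ over addresses is at least $\frac12t_*\gamma\Pr[D(\mathsf p)\ge T]$. The same bound holds when $T=1$.

Lemma 7, with $S=Tq^2/16\ge TH^2/72^2$, now gives (5).

Finally, group the paths by depth:
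$$\mathcal S_N\le\sqrt2\sum_{T\in\{1,2,4,\dots\},\,T\le D}\min\left\{1,H\sqrt{T/N}\right\}\sum_{\mathsf p:D(\mathsf p)\ge T}\phi(\mathsf p)$$
There are at most $\log_2(2D)$ terms. Applying (5) to the largest proves the lower bound in (4). ∎

## E Proof of Proposition 4 - Necessity of the Logarithm

We combine the coin-weighing argument of Erdős & Rényi (1963) with a classical Riesz product. Let $S=\lfloor K\log K/8\rfloor$, and draw $u_1,\dots,u_S$ independently and uniformly from $\{0,1\}^K$.

Fix $\beta\in\{0,\pm1,\pm2\}^S$ with $k\ge1$ nonzero entries. By the Littlewood–Offord inequality (Erdős, 1945), each coordinate of $\sum_s\beta_su_s$ vanishes with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}\le\min\{1/2,k^{-1/2}\}$. Splitting at $k=\sqrt K$, the probability that some nonzero $\beta$ gives a zero sum is at most:
$$(4S+1)^{\sqrt K}2^{-K}+5^SK^{-K/4}$$
This is less than one for large $K$. We may thus fix the $u_s$ so that the sums $\sum_s\beta_su_s$ with $\beta\in\{0,\pm1\}^S$ are all distinct.

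Identify $\mathbb C^S$ with $\mathbb R^{2S}$. The $l$th weight multiplies coordinate $s$ by $\zeta_0$ if $u_{s,l}=0$ and by $\zeta_1$ otherwise, where $\zeta_0,\zeta_1\in\mathbb C$ have modulus at most one. It has four real parameters and norm at most one. Take the 1-Lipschitz readout:
$$h(z)=\tfrac12\big(\|[\mathrm{Re}\,z]_+\|-\|[-\mathrm{Re}\,z]_+\|\big)$$
Choosing $(\zeta_0,\zeta_1)=(1,e^{\mathrm i\theta_l})$ in layer $l$ gives $h(f(e_s))=\frac12\cos\langle u_s,\theta\rangle$.

For $y\in\{\pm1\}^S$, let $\rho(\theta)=\prod_s(1+y_s\cos\langle u_s,\theta\rangle)\ge0$. The frequencies in its expansion are distinct. Hence $\rho$ is a probability density with respect to the uniform measure on $[0,2\pi]^K$, and $\cos\langle u_s,\theta\rangle$ has mean $y_s/2$ under it.

A mixture of functions in $h\circ\mathcal F$ therefore takes the value $y_s/4$ at every $e_s$. Adding mixtures to a class does not change its Rademacher complexity, so Lemma 7 gives $\mathcal R_N\ge\frac18\min\{1,\sqrt{S/N}\}$. Since $S$ is of order $P\log(3K)$, the proposition follows. ∎
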